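# The number of active indices in second order optimality conditions for infinite programs in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second order ε-multiplier rule of Oettli and Sach for infsup-problems uses a finite set of active indices which depends on the critical direction. We ask how large one set must be to serve all critical directions in the unit ball. The setting is a Hilbert space, a convex cone of directions, and linear and quadratic approximations of norm at most one. In general no finite set suffices. If the negative parts of the quadratic terms have trace at most one, the worst-case size is $\exp((1+o(1))/(2\varepsilon))$. The upper bound does not depend on the dimension, and the lower bound comes from explicit finite families of quadratic forms. We also estimate the size under other bounds on the negative eigenvalues, and obtain a Helly theorem without dimension for nonconvex quadratic inequalities.

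*Mathematics Subject Classification:* Primary 90C34, 49K27. Secondary 90C46, 52A35.

*Key words:* infsup-problem, second order conditions, approximate multipliers, lower bounds, Helly's theorem.

## 1. Introduction

Let $C$ be a subset of a real Hilbert space $X$, and let $f_t:C\to\mathbb R$ be functions indexed by a compact set $T$. We study the problem

$$\text{minimize }\ \{\sup_{t\in T}f_t(x):x\in C\}.\tag{P}$$

Second order necessary conditions for (P) attach a multiplier to each critical direction; see [4, 5, 8, 11]. In infinite dimension the multipliers are in general measures on $T$. Oettli and Sach [15, Theorem 2.3] showed that in a reflexive space finitely many active indices suffice if an error $\varepsilon$ is allowed. Their indices depend on the direction, so the theorem does not single out a finite part of (P) which satisfies the second order condition by itself.

Such finite reductions are known under additional assumptions. In finite dimension they follow from convexity through Helly's theorem [12], or from nondegeneracy of the maximization over $t$ [8]. For convex systems, approximate reductions of size independent of the dimension follow from Maurey's lemma [16] and from the Helly theorem without dimension [1]. The scope and sharpness of the latter in Banach spaces are studied in [9, 10]. We know of no earlier bound independent of the dimension for the second order condition, which is not convex in the direction.

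Our purpose is to find how far the rule of [15] can be made uniform in the direction. We assume that the cone of directions is convex, and that the active functions have approximations $\langle g_t,x\rangle+\langle A_tx,x\rangle$ with $|g_t|\le1$ and $\|A_t\|\le1$. Let $N(\varepsilon)$ be the least number of active indices which carry $\varepsilon$-multipliers for all critical directions in the unit ball.

One direction needs only $O(\varepsilon^{-2})$ indices, and the same number serves all directions if every $A_t$ is positive semidefinite. In general, however, $N(\varepsilon)$ can be infinite. Our main result is that, over the problems for which the negative part of every active $A_t$ has trace at most one,

$$\sup N(\varepsilon)=\exp\Big(\frac{1+o(1)}{2\varepsilon}\Big)\qquad(\varepsilon\to0).\tag{1.1}$$

Growth exponential in $1/\varepsilon$ occurs even if each $A_t$ has only one negative eigenvalue.

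Section 2 contains the definitions and the upper bound. In Section 3 we construct the problems which attain the constant $1/2$. Section 4 derives (1.1), estimates for other classes of operators, and the Helly theorem. For these other classes we do not determine the constant in the exponent. Section 5 collects three further examples. Three auxiliary lemmas of a standard kind are proved in the Appendix.

Throughout, $U$ is the closed unit ball of $X$, and $c$ denotes absolute constants, not always the same. The negative part of a self-adjoint operator $A$ is $A^-\ge0$. If $A^-$ is compact, $\beta_1(A)\ge\beta_2(A)\ge\dots$ are its eigenvalues, completed by zeros. A system of inequalities without a solution is called inconsistent.

## 2. An upper bound for the number of indices

Assume that $f_t(x)$ is upper semicontinuous in $t$. Let $x_0$ be a local solution of (P) with $\sup_tf_t(x_0)=0$, and put $T_0=\{t:f_t(x_0)=0\}$. Let convex cones $D\subset H\subset X$, vectors $g_t$ and bounded self-adjoint operators $A_t$ satisfy the following requirements.

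(1) For every $x\in X$, the functions $\langle g_t,x\rangle$ and $\langle A_tx,x\rangle$ are continuous in $t$.

(2) For $d\in D$, $x\in H$ and small $\delta>0$ there are points $x_\delta=x_0+\delta d+\delta^2x+o(\delta^2)$ in $C$ such that, uniformly in $t\in T$,
$$f_t(x_\delta)\le f_t(x_0)+\langle g_t,\delta d+\delta^2x\rangle+\delta^2\langle A_td,d\rangle+o(\delta^2).$$

(3) $|g_t|\le1$ and $\|A_t\|\le1$ for $t\in T_0$.

For instance, suppose that $C$ is convex and that the first two derivatives of $f_t$ are jointly continuous. Then (1) and (2) hold with $D=H=\operatorname{cone}(C-x_0)$, $g_t=f_t'(x_0)$ and $A_t=\frac12f_t''(x_0)$; see [15, Examples 5.1 and 5.3]. Requirement (3) is a normalization.

**Definition 2.1** [15]. A vector $d\in D$ is a *critical direction* if, for some $\delta>0$, we have $f_t(x_0)+\delta\langle g_t,d\rangle\le0$ for all $t\in T$.

This inequality persists when $\delta$ decreases. Hence the critical directions form a convex cone, which we denote by $K$.

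**Definition 2.2.** A finitely supported probability vector $\lambda$ on $T_0$ is an *$\varepsilon$-multiplier for $d$* if

$$L^1_\lambda(x):=\sum_t\lambda_t\langle g_t,x\rangle\ge-\varepsilon\quad\forall x\in H\cap U,\qquad L^2_\lambda(d):=\sum_t\lambda_t\langle A_td,d\rangle\ge-\varepsilon .$$

We denote by $N(\varepsilon)$ the least cardinality of a set $\tau\subset T_0$ such that every $d\in K\cap U$ has an $\varepsilon$-multiplier supported in $\tau$. If no finite set has this property, $N(\varepsilon)=\infty$.

In the present setting, [15, Theorem 2.3] states that *every critical direction has an $\varepsilon$-multiplier for every $\varepsilon>0$*. Its additional closure requirement holds because $\sup_{t\in T_0}(\langle g_t,x\rangle+\langle A_td,d\rangle)$ is continuous in $x$. Maurey's sampling argument [16] bounds the support.

**Lemma 2.1.** *For every $\gamma>0$, each $d\in K\cap U$ has a $2\gamma$-multiplier supported on at most $\lceil2/\gamma^2\rceil$ indices.*

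**Remark 2.1.** If $A_t\ge0$ for all $t\in T_0$, a multiplier for $d=0$ serves every direction. Then $N(\varepsilon)\le\lceil8/\varepsilon^2\rceil$.

We shall use the principle that a reweighting of moderate cost makes the covariance of a measure small; see Barak, Kothari and Steurer [3] and Eldan [6]. We need it in the following form, with a pointwise bound on the density.

**Lemma 2.2.** *Let $Z\subset U$ be nonempty, closed and convex, with the weak topology. Let $\mu$ be a Radon probability measure on $Z$, and let $n>0$. There is a probability measure $\nu\le e^{n/2}\mu$ whose barycenter $y\in Z$ satisfies*

$$\int\langle v,x-y\rangle^2\,d\nu(x)\le|v|^2/n\qquad\forall v\in X.$$

For real $n\ge1$ and $\sigma\ge0$, let $\mathcal A(n,\sigma)$ be the set of self-adjoint operators $A$ with $\|A\|\le1$ for which there are a trace class operator $B\ge0$ and a number $\alpha\ge0$ such that

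$$A\ge-B-\alpha I,\qquad \frac{\operatorname{tr}B}{n}+\alpha\le\sigma.\tag{2.1}$$

This set is convex. If $\|A\|\le1$, $A^-$ is compact and $n$ is an integer, then

$$\frac{\beta_1(A)+\dots+\beta_n(A)}n\le\sigma\quad\Longrightarrow\quad A\in\mathcal A(n,\sigma).\tag{2.2}$$

To see this, take $\alpha=\beta_n(A)$ and let $B$ be the positive part of $A^--\alpha I$.

**Theorem 2.1.** *Let $n\ge1$, $0\le\sigma\le1$ and $0<\gamma\le1$. Let $Z\subset U$ be nonempty, closed and convex. Let $\mathcal Q$ be a family of functions*

$$Q(x)=\langle Ax,x\rangle+\langle g,x\rangle+a,\qquad A\in\mathcal A(n,\sigma),\ |g|\le1,\ a\in\mathbb R .$$

*If the system $x\in Z$, $Q(x)<0$ $(Q\in\mathcal Q)$ is inconsistent, then there is a subfamily $\mathcal Q'$ with at most $c(n/\gamma)^4e^{n/2}$ members such that the system*

$$x\in Z,\qquad Q(x)<-\sigma-3\gamma\quad(Q\in\mathcal Q')$$

*is inconsistent.*

*Proof.* As in [2], we first obtain a fractional covering by duality and then round it. The rounding combines the perceptron argument [14] with sample compression [13].

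*Step 1: minorants of finite rank.* For each $y\in Z$ choose $Q_y\in\mathcal Q$ with $Q_y(y)\ge0$. Let $A,g$ be its coefficients, and take $B,\alpha$ as in (2.1). Let $b_1,b_2,\dots$ be the eigenvalues of $B$ which exceed $\gamma$, with orthonormal eigenvectors $v_1,v_2,\dots$. There are at most $R:=n/\gamma$ of them, and $\sum_jb_j\le n$. Define

$$\varphi_y(x)=\langle2Ay+g,x-y\rangle-\sum_jb_j\langle v_j,x-y\rangle^2-(\alpha+\gamma)\big(1-2\langle x,y\rangle+|y|^2\big).$$

This function is weakly continuous. For $x\in U$ the last bracket is at least $|x-y|^2$. Expanding $Q_y$ at $y$ therefore gives

$$\varphi_y\le Q_y\quad\text{and}\quad\varphi_y\le6\qquad\text{on }Z.\tag{2.3}$$

The vector $v_0=(2Ay+g+2(\alpha+\gamma)y)/7$ lies in $U$, and

$$\varphi_y(x)-\varphi_y(w)=7\langle v_0,x-w\rangle-\sum_{j\ge1}b_j\langle v_j,x-w\rangle\langle v_j,x+w-2y\rangle .$$

Let $V_y$ be the list $v_0,v_1,\dots$, padded with zeros to length $r=\lfloor R\rfloor+1$, and put $\rho=1/(11R)$. Since $(7+4n)\rho\le\gamma$, we have for $x,w\in Z$

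$$|\langle v,x-w\rangle|\le\rho\quad\forall v\in V_y\quad\Longrightarrow\quad|\varphi_y(x)-\varphi_y(w)|\le\gamma.\tag{2.4}$$

*Step 2: a fractional covering.* Put $\psi_y=\max\{0,\varphi_y+\sigma+2\gamma\}$ and $\zeta=\gamma e^{-n/2}/10$. Then $0\le\psi_y\le9$ on $Z$. Given a Radon probability measure $\mu$ on the weakly compact set $Z$, take $\nu$ and $y$ from Lemma 2.2. We obtain

$$\int\varphi_y\,d\nu\ge-\frac{\operatorname{tr}B}n-(\alpha+\gamma)(1-|y|^2)\ge-\sigma-\gamma .$$

Hence $\int\psi_y\,d\nu\ge\gamma$, and so $\int\psi_y\,d\mu\ge10\zeta$.

It follows that the convex hull of the functions $\psi_y$ meets the open convex set $\{F\in C(Z):\min F>9\zeta\}$. Indeed, a functional separating the two sets would be positive. After normalization it would be a probability measure $\mu$ with $\int\psi_y\,d\mu\le9\zeta$ for all $y$, which we have just excluded.

Since $\psi_y\le9$, there is thus a finitely supported probability $\pi$ on $Z$ such that

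$$\pi\{y:\varphi_y(w)>-\sigma-2\gamma\}\ge\zeta\qquad\forall w\in Z.\tag{2.5}$$

*Step 3: rounding.* Put $k=\lceil4/\rho^2\rceil$ and $M=\lceil10^6R^4e^{n/2}\rceil$. Draw $y_1,\dots,y_M$ independently from $\pi$, and fix $w_0\in Z$ in advance.

A *word* is a sequence of at most $k$ triples $(i,j,\pm)$ with $1\le i\le M$ and $1\le j\le r$. A word produces a point of $Z$ as follows. Start at $w=w_0$. For each triple, replace $w$ by the metric projection of $w\pm\rho v$ onto $Z$, where $v$ is the $j$-th member of $V_{y_i}$.

The point $w$ produced by a fixed word depends on at most $k$ of the $y_i$. Condition on these and apply (2.5) to the others. The probability that $\varphi_{y_i}(w)\le-\sigma-2\gamma$ for all $i$ is then at most $e^{-\zeta(M-k)}$. There are at most $(3Mr)^k$ words, and

$$k\big(1+\log(3Mr)\big)\le485R^2\big(18+5\log R+n/2\big)<10^5nR^3\le\zeta M .$$

So we can fix $y_1,\dots,y_M$ such that every point $w$ produced by a word satisfies

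$$\max_i\varphi_{y_i}(w)>-\sigma-2\gamma.\tag{2.6}$$

Now let $x\in Z$ and start at $w=w_0$. As long as some $v$ in one of the lists $V_{y_i}$ has $|\langle v,x-w\rangle|>\rho$, make the corresponding step with the sign of $\langle v,x-w\rangle$. Each step decreases $|x-w|^2$ by more than $\rho^2$. Since $|x-w_0|^2\le4$, the process stops within $k$ steps.

The final point $w$ is produced by a word, and (2.4) applies to it for every $y_i$. By (2.3) and (2.6), $\max_iQ_{y_i}(x)>-\sigma-3\gamma$. ∎

**Theorem 2.2.** *Assume* (1)–(3). *Let $n\ge1$ and $0\le\sigma<\varepsilon\le1$, and suppose that $A_t\in\mathcal A(n,\sigma)$ for all $t\in T_0$. Then*

$$N(\varepsilon)\le c\,n^4(\varepsilon-\sigma)^{-6}e^{n/2}.\tag{2.7}$$

*Proof.* Put $\gamma=(\varepsilon-\sigma)/6$, and let $Z$ be the closure of $K\cap U$. Consider the probability vectors $\lambda$ on $T_0$ which have at most $\lceil2/\gamma^2\rceil$ nonzero entries and satisfy $L^1_\lambda\ge-2\gamma$ on $H\cap U$. Let $\mathcal Q$ consist of the corresponding functions $L^2_\lambda+3\gamma$. Their quadratic parts belong to $\mathcal A(n,\sigma)$ by convexity.

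Given $y\in Z$, choose $d\in K\cap U$ with $|y-d|\le\gamma/2$. Lemma 2.1 provides one of these vectors $\lambda$ with $L^2_\lambda(d)\ge-2\gamma$, and then $L^2_\lambda(y)\ge-3\gamma$.

Thus Theorem 2.1 applies. It gives at most $c(n/\gamma)^4e^{n/2}$ vectors $\lambda$ such that, at every point of $Z$, one of them has $L^2_\lambda\ge-\sigma-6\gamma=-\varepsilon$. Take for $\tau$ the union of their supports. ∎

## 3. A lower bound with the same exponent

We call (P) *homogeneous* if $C=D=H=X$, $x_0=0$, $g_t=0$ and $f_t(x)=\langle A_tx,x\rangle$, where (1) and (3) hold and $\max_tf_t\ge0$ on $X$. Then (2) holds, all indices are active and all directions are critical. Therefore

$$N(\varepsilon)=\min\Big\{|\tau|:\ \tau\subset T,\ \max_{t\in\tau}f_t(x)\ge-\varepsilon\ \ \forall x\in U\Big\}.\tag{3.1}$$

Let $\mu$ be the uniform probability measure on the sphere $S^{k-1}\subset\mathbb R^k$, $k\ge2$.

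**Lemma 3.1.** *For $u\in S^{k-1}$ and $\theta>0$ we have $\mu\{\omega:1-\langle u,\omega\rangle^2\le\theta\}\le\theta^{(k-1)/2}$.*

A direct covering of the sphere by caps gives only the constant $1/(2e)$; see Example 5.2. To reach $1/2$ we embed the sphere in a larger space. Fix an integer $m\ge1$ and put

$$\Lambda=1+\sum_{j=1}^m\frac1j,\qquad X=\mathbb R\oplus\mathbb R^k\oplus(\mathbb R^k)^{\otimes2}\oplus\dots\oplus(\mathbb R^k)^{\otimes m}.$$

Write $x=(x^{(0)},\dots,x^{(m)})$ for the points of $X$. For $\omega\in S^{k-1}$ define the unit vector

$$z(\omega)=\Lambda^{-1/2}\Big(1,\ \omega,\ \frac{\omega^{\otimes2}}{\sqrt2},\ \dots,\ \frac{\omega^{\otimes m}}{\sqrt m}\Big).$$

Thus $\Lambda\langle z(\omega),z(\omega')\rangle$ is a Taylor polynomial of $1-\log(1-\langle\omega,\omega'\rangle)$. Such mixtures of tensor powers, and their expansion about interior points of the ball, are familiar from spherical spin glasses [17]. Logarithmic covariances occur as a borderline case in the related model of [7]. Here the weights $1/j$ serve to make the quantity (3.3) below almost constant until $a$ is very close to $1$.

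**Lemma 3.2.** *Let $0<\eta<1/6$ and $\theta=(2/m)\log(1/\eta)$. If $k\ge k_0(m,\eta)$, then for every $y\in X$ there is a positive semidefinite quadratic form $B_y$ on $X$ such that*

$$\operatorname{tr}B_y\le1,\qquad B_y(y)=0,\qquad\mu(E_y)\le\theta^{(k-1)/2},$$

*where*

$$E_y=\Big\{\omega\in S^{k-1}:B_y(z(\omega))<\frac{1-4\eta}{\Lambda k}\Big\}.$$

*Proof.* If $y^{(0)}=0$, take $B_y(x)=(x^{(0)})^2$. Then $B_y(z(\omega))=1/\Lambda$ and $E_y$ is empty.

Otherwise write $y^{(1)}=a\,y^{(0)}u$ with $a\ge0$ and $u\in S^{k-1}$. The functional

$$\ell(x)=\frac{\langle u,x^{(1)}\rangle-a\,x^{(0)}}{\sqrt{1+a^2}}$$

has norm one and vanishes at $y$. With $\xi=\langle u,\omega\rangle$ we have

$$\Lambda\,\ell(z(\omega))^2=\frac{(\xi-a)^2}{1+a^2}.$$

Put $a_*=\eta^{1/(2m)}<1$.

*Case 1: $a\ge a_*$.* Take $B_y=\ell^2$. For $\omega\in E_y$ we have $|\xi-a|\le(1+a)k^{-1/2}$. Hence, for large $k$,

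$$\xi\ge a(1-k^{-1/2})-k^{-1/2}\ge a_*-2k^{-1/2}\ge a_*^2 .$$

Thus $1-\xi^2\le1-\eta^{2/m}\le\theta$, and Lemma 3.1 applies.

*Case 2: $a<a_*$.* We construct $B_y$ with $E_y$ empty. Put $\Gamma=\sum_{j=0}^{m-1}a^{2j}$, where $0^0=1$. Define a linear map $W:u^\perp\to X$ by $(Wv)^{(0)}=0$ and

$$(Wv)^{(j)}=\frac{a^{j-1}}{\sqrt{j\,\Gamma}}\sum_{i=1}^ju^{\otimes(i-1)}\otimes v\otimes u^{\otimes(j-i)}\qquad(1\le j\le m).$$

The $j$ summands are mutually orthogonal because $v\perp u$. So $|(Wv)^{(j)}|^2=a^{2j-2}|v|^2/\Gamma$, and $W$ is an isometry. Each summand has inner product $\langle v,\omega\rangle\xi^{j-1}$ with $\omega^{\otimes j}$. Consequently

$$\Lambda\langle Wv,z(\omega)\rangle^2=\langle v,\omega\rangle^2\chi(a,\xi),\qquad\chi(a,\xi):=\frac{\big(\sum_{j=0}^{m-1}(a\xi)^j\big)^2}{\sum_{j=0}^{m-1}a^{2j}}.\tag{3.2}$$

By the Cauchy–Schwarz inequality, $0\le\chi\le m$ on $[0,1]\times[-1,1]$. Moreover,

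$$(1-a^2)\chi(a,a)=1-a^{2m}>1-\eta.\tag{3.3}$$

The function $(1-\xi^2)\chi(a,\xi)$ is uniformly continuous on that rectangle. Hence there is $\delta>0$, depending only on $m$ and $\eta$, such that

$$(1-\xi^2)\chi(a,\xi)\ge1-2\eta\qquad\text{if }|\xi|\le1,\ |\xi-a|\le\delta.\tag{3.4}$$

The functional $v\mapsto\langle Wv,y\rangle$ vanishes on some hyperplane of $u^\perp$. Choose an orthonormal basis $u,e_2,\dots,e_k$ of $\mathbb R^k$ such that $e_3,\dots,e_k$ span this hyperplane. Set

$$B_y(x)=\eta\,\ell(x)^2+\eta\,\langle e_2,x^{(1)}\rangle^2+\frac{1-2\eta}k\sum_{i=3}^k\langle We_i,x\rangle^2 .$$

All the functionals which are squared here have norm one and vanish at $y$. So $\operatorname{tr}B_y\le1$ and $B_y(y)=0$.

Put $\xi'=\langle e_2,\omega\rangle$. For $k\ge m/\eta$, formula (3.2) gives

$$\begin{aligned}\Lambda B_y(z(\omega))&\ge\frac\eta2(\xi-a)^2+\eta\,\xi'^2+\frac{1-2\eta}k(1-\xi^2-\xi'^2)\chi(a,\xi)\\&\ge\frac\eta2(\xi-a)^2+\frac{1-2\eta}k(1-\xi^2)\chi(a,\xi).\end{aligned}$$

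Both terms in the last line are nonnegative. If $|\xi-a|\le\delta$, the second is at least $(1-2\eta)^2/k\ge(1-4\eta)/k$ by (3.4). If $|\xi-a|>\delta$, the first is at least $1/k$, provided that $k\ge2/(\eta\delta^2)$. Thus $E_y$ is empty.

All the conditions imposed on $k$ depend only on $m$ and $\eta$. ∎

**Theorem 3.1.** *Let $\kappa<1/2$. For every sufficiently small $\varepsilon>0$ there is a homogeneous problem with $X$ finite-dimensional, $T$ finite and $\operatorname{tr}A_t^-\le1$ for all $t$, such that $x_0=0$ is a strict solution and*

$$N(\varepsilon)\ge e^{\kappa/\varepsilon}.$$

*Proof.* For fixed $\eta$ we have $\log(1/\theta)/\Lambda\to1$ as $m\to\infty$. We can therefore choose first $\eta$ and then $m$ so that $\theta<1$ and

$$\frac{(1-6\eta)\log(1/\theta)}{2\Lambda}>\kappa.\tag{3.5}$$

Put $k=\lfloor(1-6\eta)/(\Lambda\varepsilon)\rfloor$. For small $\varepsilon$, Lemma 3.2 applies. For each unit vector $y\in X$ define

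$$f_y(x)=\frac\eta{\Lambda k}\langle y,x\rangle^2-B_y(x).$$

Since $B_y$ is positive semidefinite and $B_y(y)=0$, the vector $y$ lies in its kernel. So the operator of $f_y$ has norm at most one, and its negative part is the operator of $B_y$.

We have $f_y(y)>0$. By compactness, finitely many of the open sets $\{f_y>0\}$ cover the unit sphere of $X$. Let $T$ be the corresponding finite set of vectors $y$. This defines a homogeneous problem with the strict solution $0$.

If $f_y(z(\omega))\ge-\varepsilon$, then

$$B_y(z(\omega))\le\varepsilon+\frac\eta{\Lambda k}\le\frac{1-5\eta}{\Lambda k},\tag{3.6}$$

and hence $\omega\in E_y$. For any $\tau$ admissible in (3.1), the sets $E_y$ with $y\in\tau$ must therefore cover $S^{k-1}$. This gives $N(\varepsilon)\ge\theta^{-(k-1)/2}$. As $\varepsilon\to0$, the quantity $\frac12\varepsilon(k-1)\log(1/\theta)$ tends to the left side of (3.5). ∎

**Remark 3.1.** These problems also need exponentially many different multipliers, even if their supports are unrestricted. Suppose that $L^2_\lambda(z(\omega))\ge-\varepsilon$. Then (3.6) holds for the $\lambda$-average of the forms $B_y$, so $\lambda\{y:\omega\in E_y\}\ge\eta$. By Markov's inequality, one $\lambda$ serves a set of $\omega$ of measure at most $\theta^{(k-1)/2}/\eta$. Hence at least $e^{\kappa/\varepsilon}$ multipliers are needed for small $\varepsilon$.

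## 4. Asymptotic results

For $1\le p<\infty$, let $N_p(\varepsilon)$ be the supremum of $N(\varepsilon)$ over all problems on Hilbert spaces which satisfy (1)–(3) and for which

$$A_t^-\text{ is compact},\qquad\sum_j\beta_j(A_t)^p\le1\qquad\forall t\in T_0 .$$

**Theorem 4.1.** *We have $N_1(\varepsilon)\le c\,\varepsilon^{-16}e^{1/(2\varepsilon)}$ for $0<\varepsilon\le1$, and*

$$\lim_{\varepsilon\to0}\varepsilon\log N_1(\varepsilon)=\frac12 .$$

*For $1<p<\infty$,*

$$\frac1{2ep}\le\liminf_{\varepsilon\to0}\varepsilon^p\log N_p(\varepsilon)\le\limsup_{\varepsilon\to0}\varepsilon^p\log N_p(\varepsilon)\le\frac12 .$$

*Proof.* Take $n=\lceil\varepsilon^{-p}\rceil+1$ and $\sigma=n^{-1/p}$. By Hölder's inequality and (2.2), $A_t\in\mathcal A(n,\sigma)$ for $t\in T_0$. Bernoulli's inequality gives

$$\varepsilon-\sigma\ge\varepsilon\big(1-(1+\varepsilon^p)^{-1/p}\big)\ge\frac{\varepsilon^{p+1}}{2p}.$$

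All the upper bounds now follow from (2.7). The lower bound is Theorem 3.1 for $p=1$ and Example 5.2 for $p>1$. ∎

**Remark 4.1.** In particular, $e^{n/2}$ cannot be replaced by $e^{\kappa n}$ with $\kappa<1/2$ in Theorem 2.1 or Theorem 2.2.

We turn to an arbitrary rate of decay. Let $s=(s_j)$ satisfy $1=s_1\ge s_2\ge\dots$ and $s_j\to0$. Put

$$\sigma_n=\frac{s_1+\dots+s_n}n,\qquad n_s(\varepsilon)=\min\{n\in\mathbb N:\sigma_n\le\varepsilon\}.$$

Define $N_s(\varepsilon)$ like $N_p(\varepsilon)$, replacing the bound on the sum by $\beta_j(A_t)\le s_j$ for all $j$.

**Theorem 4.2.** *Let $q>1$. There is $\varepsilon_0>0$, depending only on $q$, such that*

$$\frac{q-1}{8q}\,n_s(q\varepsilon)-1\le\log N_s(\varepsilon)\le n_s(\varepsilon/q)\qquad(0<\varepsilon\le\varepsilon_0).$$

*Proof.* Put $\sigma=\varepsilon/q$ and $n=n_s(\sigma)$. Since $\sigma_n\ge1/n$, we have $n\ge q/\varepsilon$, and so $\varepsilon-\sigma\ge(q-1)/n$. By (2.2) and (2.7),

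$$N_s(\varepsilon)\le c(q-1)^{-6}n^{10}e^{n/2}.$$

This is at most $e^n$ for small $\varepsilon$. The lower bound is Example 5.3. ∎

**Remark 4.2.** The condition $\operatorname{rank}A_t^-\le r$ corresponds to the sequence of $r$ ones followed by zeros. Then $n_s(\varepsilon)=\lceil r/\varepsilon\rceil$ for $\varepsilon<1$, so $\log N_s(\varepsilon)$ has the order $r/\varepsilon$. A single negative eigenvalue thus destroys the polynomial bound of Remark 2.1.

Finally, consider finite families of polynomials $Q(x)=\langle Ax,x\rangle+\langle g,x\rangle+a$ on Hilbert spaces, with $\|A\|\le1$, $|g|\le1$ and $\operatorname{tr}A^-\le1$. Let $h(\varepsilon)$ be the least integer $h$ such that the following holds for every such family: if any $h$ or fewer of the inequalities $Q<-\varepsilon$ have a common solution in $U$, then all the inequalities $Q<0$ have a common solution in $U$. For affine functions the corresponding number has the order $\varepsilon^{-2}$; compare [1, Theorems 1.2 and 5.1].

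**Theorem 4.3.** *The number $h(\varepsilon)$ is finite for $0<\varepsilon\le1$, and $\varepsilon\log h(\varepsilon)\to1/2$ as $\varepsilon\to0$.*

*Proof.* For the upper bound, apply Theorem 2.1 with $Z=U$, $n=1+1/\varepsilon$, $\sigma=1/n$ and $\gamma=(\varepsilon-\sigma)/3\ge\varepsilon^2/6$. For the lower bound, (3.1) shows that $h(\varepsilon)\ge N(\varepsilon)$ for the problems of Theorem 3.1. ∎

## 5. Examples

All the problems in this section are homogeneous, so $N(\varepsilon)$ is given by (3.1).

**Example 5.1.** Let $\dim X=\infty$, let $T=U$ with the weak topology, and let $0<\sigma\le1$. Put

$$f_t(x)=\sigma\big(\langle t,x\rangle^2-|x|^2\big).$$

Then $\max_tf_t=0$, and $A_t\in\mathcal A(n,\sigma)$ for every $n$. Any finite $\tau\subset T$ is orthogonal to some unit vector $x$, and $f_t(x)=-\sigma$ for all $t\in\tau$. So $N(\varepsilon)=\infty$ for $\varepsilon<\sigma$.

Thus the finite set in [15, Theorem 2.3] cannot in general be chosen independently of the direction. The example also shows that the threshold $\sigma$ in Theorem 2.2 cannot be lowered.

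**Example 5.2.** Let $p\ge1$, and let $\varepsilon$ be so small that $k=\lfloor\varepsilon^{-p}/e\rfloor\ge1$. Take $X=\mathbb R^{k+1}$, $T=S^k$ and

$$f_t(x)=k^{-1/p}\big(\langle t,x\rangle^2-|x|^2\big).$$

Here $\max_tf_t=0$ and $\sum_j\beta_j(A_t)^p=1$. If $\omega\in S^k$ and $f_t(\omega)\ge-\varepsilon$, then $1-\langle t,\omega\rangle^2\le\varepsilon k^{1/p}\le e^{-1/p}$. By Lemma 3.1 these $\omega$ form a set of measure at most $e^{-k/(2p)}$. Hence $\log N(\varepsilon)\ge k/(2p)$.

**Example 5.3.** Let $s$ and $q$ be as in Theorem 4.2, and put $\eta=(q-1)/(2q)$. Suppose that $\varepsilon\le\eta/2$ and $q\varepsilon<1$. Put $n=n_s(q\varepsilon)-1\ge1$, so that $\sigma_n>q\varepsilon$.

Let $X=\mathbb R\times\mathbb R^n$, and let $T$ be the disjoint union of $\{1,\dots,n\}$ and $S^{n-1}$. Define

$$f_j(\xi,x)=\sigma_n\xi^2-\sum_{i=1}^ns_{i+j}x_i^2\quad(1\le j\le n),\qquad f_y(\xi,x)=\langle y,x\rangle^2-\xi^2\quad(y\in S^{n-1}),$$

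where $i+j$ is reduced modulo $n$ into $\{1,\dots,n\}$. These forms satisfy (3) and the eigenvalue bounds defining $N_s$. If $|x|\ge|\xi|$, some $f_y$ is nonnegative at $(\xi,x)$. Otherwise the mean of the $f_j$, which equals $\sigma_n(\xi^2-|x|^2)$, is positive. So $0$ is a solution.

Consider the unit vectors $z=(\sqrt\eta,\sqrt{1-\eta}\,\omega)$, with $\omega$ uniformly distributed on $\{\pm n^{-1/2}\}^n$. For every $j$ we have

$$f_j(z)=-(1-2\eta)\sigma_n=-\sigma_n/q<-\varepsilon .$$

If $f_y(z)\ge-\varepsilon$, then $\langle y,\omega\rangle^2\ge\eta/2$. By Hoeffding's inequality this event has probability at most $2e^{-n\eta/4}$. Therefore

$$\log N(\varepsilon)\ge\frac{n\eta}4-\log2\ge\frac{q-1}{8q}\,n_s(q\varepsilon)-1 .$$

## Appendix

*Proof of Lemma 2.1.* Take a $\gamma$-multiplier $\lambda$ for $d$ from [15, Theorem 2.3]. The points $(g_t,\langle A_td,d\rangle)$, $t\in T_0$, of the Hilbert space $X\times\mathbb R$ have squared norm at most $2$. Draw $l=\lceil2/\gamma^2\rceil$ indices independently from $\lambda$. The mean of the corresponding points has expected squared distance at most $2/l\le\gamma^2$ from the $\lambda$-mean. For some outcome the distance is therefore at most $\gamma$. The empirical distribution of that outcome is a $2\gamma$-multiplier for $d$. ∎

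*Proof of Lemma 2.2.* For $h\in X$ put

$$\Phi(h)=\log\int e^{\langle h,x\rangle}\,d\mu(x)-\frac{|h|^2}{2n}.$$

We have $\Phi(0)=0$ and $\Phi(h)\le|h|-|h|^2/(2n)$. So a maximizing sequence is bounded and has a weakly convergent subsequence. Along it the integrals converge by dominated convergence, and the norm is weakly lower semicontinuous. Hence $\Phi$ attains its maximum at some $h$, and $\Phi(h)\ge0$.

Let $\nu$ be the probability measure proportional to $e^{\langle h,x\rangle}\mu$. Its density with respect to $\mu$ is

$$\exp\Big(\langle h,x\rangle-\Phi(h)-\frac{|h|^2}{2n}\Big)\le\exp\Big(|h|-\frac{|h|^2}{2n}\Big)\le e^{n/2}.$$

Its barycenter $y$ lies in $Z$, since $Z$ is closed and convex. The second derivative of $\Phi$ at $h$ in a direction $v$ equals $\int\langle v,x-y\rangle^2d\nu-|v|^2/n$. At a maximum it is nonpositive. ∎

*Proof of Lemma 3.1.* We may assume that $\theta<1$. Put $b=(k-1)/2$. The variable $1-\langle u,\omega\rangle^2$ has a density on $(0,1)$ proportional to $v^{b-1}(1-v)^{-1/2}$. It remains to note that

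$$\int_0^\theta\frac{v^{b-1}\,dv}{\sqrt{1-v}}=\theta^b\int_0^1\frac{v^{b-1}\,dv}{\sqrt{1-\theta v}}\le\theta^b\int_0^1\frac{v^{b-1}\,dv}{\sqrt{1-v}}.\qquad∎$$

## References

1. Adiprasito K., Bárány I., Mustafa N. H., Terpai T. Theorems of Carathéodory, Helly, and Tverberg without dimension. arXiv:1806.08725.
2. Alon N., Kleitman D. J. Piercing convex sets and the Hadwiger–Debrunner (p,q)-problem. Adv. Math. 96 (1992), 103–112.
3. Barak B., Kothari P. K., Steurer D. Quantum entanglement, sum of squares, and the log rank conjecture. arXiv:1701.06321.
4. Ben-Tal A., Teboulle M., Zowe J. Second order necessary optimality conditions for semi-infinite programming problems. In Semi-Infinite Programming, Lecture Notes in Control and Information Sciences, vol. 15, Springer, p. 17–30.
5. Bonnans J. F., Shapiro A. Perturbation Analysis of Optimization Problems. Springer, New York, 2000.
6. Eldan R. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. arXiv:1811.11530.
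7. Fyodorov Y. V., Sommers H.-J. Classical particle in a box with random potential: exploiting rotational symmetry of replicated Hamiltonian. Nuclear Phys. B 764 (2007), 128–167.
8. Hettich R. P., Jongen H. Th. Semi-infinite programming: conditions of optimality and applications. In Optimization Techniques, Part II, Lecture Notes in Control and Information Sciences, Springer, 1978, p. 1–11.
9. Ivanov G. On Banach spaces with the Helly approximation property. arXiv:2603.22743.
10. Ivanov G., Kadets V. Optimality of no-dimensional bounds in Banach spaces. arXiv:2607.04093.
11. Kawasaki H. An envelope-like effect of infinitely many inequality constraints on second-order necessary conditions for minimization problems. Math. Programming 41 (1988), 73–96.
12. Levin V. L. Application of a theorem of E. Helly in convex programming, the problem of best approximation and related problems. Math. USSR-Sbornik 8 (1969), 235–248.
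13. Littlestone N., Warmuth M. K. Relating data compression and learnability. Technical report, University of California, Santa Cruz, 1986.
14. Novikoff A. B. J. On convergence proofs on perceptrons. In Proceedings of the Symposium on the Mathematical Theory of Automata, 1962, p. 615–622.
15. Oettli W., Pham Huu Sach. Second order optimality conditions for infinite programs. Report Nr. 103, Fakultät für Mathematik und Informatik, Universität Mannheim, 1989.
16. Pisier G. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle 1980–1981, Exposé 5, École Polytechnique, Palaiseau.
17. Subag E. Free energy landscapes in spherical spin glasses. arXiv:1804.10576.
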